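\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{sass}{Standing Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ngt}{\mathrm{neg}}
\newcommand{\pos}{\mathrm{pos}}
\begin{document}

\title{Global observers for porous-electrode models of lithium-ion batteries with monotone kinetics, and a converse theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electrochemical battery observers with convergence guarantees mostly rely on single particle models with linear diffusion. We study isothermal porous-electrode (Doyle--Fuller--Newman) models with concentration-dependent solid diffusion and concentration-independent conductivities. The observer is a copy of the model whose input current is corrected by a multiple of the voltage error. Suppose that the electrolyte concentration is constant, that the quantity of lithium is known, and that the reaction rate increases with the potential and with the surface concentration, with slopes between positive constants. We prove that the observer then converges globally, exponentially and robustly for arbitrary current profiles. This holds for the partial differential equations and for finite-volume versions, at a mesh-independent rate, for every gain that satisfies an explicit bound. Convergence persists with electrolyte dynamics if electrolyte diffusion is fast enough, or if the true overpotentials and concentration gradients are small enough. We also prove a converse, at constant electrolyte concentration, for Butler--Volmer materials with open circuit voltage $U$, $U'<0$, and exchange current $j_0$. All cells of the class made of two given materials admit convergent observers at all bounded overpotentials if and only if $2u_T|j_0'|\leq j_0|U'|$ for both materials, where $u_T$ is the thermal voltage.
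\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} operating limits of a lithium-ion cell are local. Plating and saturation start where the reaction is most intense, and this location cannot be seen by a sensor at the terminals. The porous-electrode model of Doyle, Fuller and Newman (DFN) \cite{DFN} describes such effects. It consists of a continuum of diffusion equations coupled by a nonlinear electrical circuit, and this structure has been an obstacle to observer design.

Convergence proofs have therefore concentrated on the single particle model (SPM), in which the reaction is uniform in each electrode. They use backstepping \cite{Moura,Tang}, or linear matrix inequalities (LMI) written for a given discretization \cite{Dey,Blondel,KPR}. Related designs exist for an SPM with several materials \cite{Camacho} and for equivalent circuits in parallel \cite{Drummond}. Khalil, Postoyan and Ra\"el \cite{KPR} improve discretized SPMs by correcting their output with the steady-state concentration profile. Their observer converges when the quantity of lithium is known and an LMI is feasible. For a porous-electrode model, the closest work is that of Klein \emph{et al.} \cite{Klein}. They freeze the electrolyte concentration and propose a lithium-conserving output injection, which they validate by simulations and experiments. We are not aware of a global convergence proof for an observer of this model.

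In this paper, we obtain such a proof by correcting the \emph{input} of the model. The observer receives the measured current plus a multiple of the voltage error. With this correction, the estimation error evolves like a conserved substance: whatever leaves a particle is redistributed, with the same sign, over both electrodes. Positive and negative errors are thus forced to meet and cancel. The steady-state profile used in \cite{KPR} reappears as the test function that quantifies this process uniformly in the mesh. The results are the following.
\begin{itemize}
\item At constant electrolyte concentration, with monotone kinetics and an explicit bound on the gain, the error decays exponentially in $L^1$ from any bounded initial estimate, down to the error on the quantity of lithium (Theorem~\ref{T1}). Solid diffusion may be nonlinear, and there is no LMI to check. Every gain is allowed when the electronic resistance is neglected, and for the SPM.
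\item With electrolyte dynamics and known totals of lithium and salt, global exponential convergence holds for monotone kinetics and fast electrolyte diffusion (Theorem~\ref{T2}). It also holds for any electrolyte diffusivity along true trajectories with small overpotentials and gradients (Theorem~\ref{T3}).
\item For Butler--Volmer kinetics at constant electrolyte concentration, monotonicity is exactly the condition for all cells made of given materials to admit an observer (Theorem~\ref{T4}). When it fails, a cell with two identical particle populations in one electrode has two trajectories that produce the same measurements and do not approach each other.
\end{itemize}

Several ingredients are classical. Conservative monotone systems are nonexpansive in $L^1$ \cite{Sandberg,Maeda,CT}. Regarding plant and observer as two solutions of one contracting system is a standard device \cite{WS}. We also use Doeblin's argument and the coupling of one-dimensional processes \cite{Lindvall}, and relative entropy \cite{Dafermos}. The failure of monotonicity is the electro-autocatalysis of Bazant \cite{Bazant}, known to destabilize uniform electrodes \cite{Park}. Theorem~\ref{T4} turns this instability into an exact threshold for state estimation.

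Section II describes the models. Section III treats constant electrolyte concentration, and Section IV adds the electrolyte dynamics. The converse is proved in Section V, and Section VI concludes. Two technical points are deferred to the Appendix.

\noindent\textbf{Notation.} The index $k\in\{\ngt,\pos\}$ denotes an electrode and is omitted when possible. The estimate of a variable $f$ is $\hat f$, and $\tilde f:=f-\hat f$. We write $f_+:=\max(f,0)$, and $\|f\|_p$ for the $L^p$ norm in the space variables, with respect to the measures introduced below. The mass of a function is its integral. The constant $C$ may change from line to line.

\section{Preliminaries on the class of porous-electrode models}

\begin{sass}
The temperature is constant and the model parameters are known. The conductivities are constant in each region of the cell. The transport coefficients of the electrolyte do not depend on its concentration. \hfill$\Box$
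\end{sass}

The electrodes occupy $X_\ngt=[0,L_1]$ and $X_\pos=[L_2,L]$, with $0<L_1<L_2<L$, and $X$ is their union. The storage capacity is distributed according to a probability measure $m$ on $X$ with $m(X_k)>0$. In the DFN model, $m$ has a piecewise constant density. A finitely supported $m$ gives a model discretized across the thickness.

\subsection{Particles}

The normalized concentration at position $x\in X$ and normalized radius $r\in[0,1]$ is $c(x,r,t)$. Its surface value is $s(x,t):=c(x,1,t)$, and $j(x,t)$ is the de-insertion rate. For every test function $\chi(r)$,
\begin{equation}\label{part}
\ddt\int c\chi\dd\nu=-\E(P(c),\chi)-j\chi(1),\qquad P(c):=\int_0^cD(c')\dd c',
\end{equation}
where $D=D_k$ is the diffusivity divided by the squared particle radius. For \emph{PDE particles},
\[
\dd\nu=3r^2\dd r,\qquad \E(w,\chi)=\int\partial_rw\,\partial_r\chi\dd\nu .
\]
For \emph{shell particles}, we take any mesh $0=r_0<r_1<\dots<r_N=1$ and the scheme of \cite{KPR}:
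\[
\nu(\{r_i\})=r_i^3-r_{i-1}^3,\qquad
\E(w,\chi)=\sum_{i=1}^{N-1}\frac{3r_i^2}{r_{i+1}-r_i}(w_{i+1}-w_i)(\chi_{i+1}-\chi_i).
\]
Let $\theta(r):=(1-r^2)/6$ in the first case, and $\theta(r_i):=\frac13\sum_{l=i}^{N-1}r_l(r_{l+1}-r_l)$ in the second. This is the shape of the profile reached under constant flux and constant diffusivity. Integration or summation by parts gives, in both cases and for every $w$,
\begin{equation}\label{theta}
\E(w,\theta)=\int w\dd\nu-w(1),\qquad \theta(1)=0,\qquad 0\leq\theta\leq\tfrac16 .
\end{equation}

\subsection{Charge transport and electrolyte}

Let $I$ be the current, positive in discharge and normalized by the total capacity, and let $V$ be the voltage. Let $\phi_s,\phi_e$ be the solid and electrolyte potentials, $c_e$ the electrolyte concentration, and $t_+\in[0,1)$ the transference number. We set
\[
\mu(c_e):=2u_T(1-t_+)\ln c_e,\qquad \psi:=\phi_s-\phi_e+\mu(c_e).
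\]
The ionic current $i(x)=\int_{[0,x]}j\dd m$ equals $I$ in the separator and vanishes at $x=L$. Ohm's laws are $\partial_x\phi_s=-(I-i)/\sigma$ and $\partial_x(\phi_e-\mu(c_e))=-i/\kappa$, where the electronic conductivity $\sigma$ may be infinite. Define
\[
z_k:=|X_k|\Big(\frac1{\sigma_k}+\frac1{\kappa_k}\Big),\qquad
\beta_k:=\frac{\kappa_k}{\sigma_k+\kappa_k},\qquad
B(\psi,\zeta):=\sum_k\frac{|X_k|}{z_k}\int_{X_k}\partial_x\psi\,\partial_x\zeta\dd x,
\]
\[
\ell(\zeta):=\beta_\ngt\zeta(0)+(1-\beta_\ngt)\zeta(L_1)-(1-\beta_\pos)\zeta(L_2)-\beta_\pos\zeta(L).
\]
On $X_k$ we have $i=\beta_kI+|X_k|\partial_x\psi/z_k$. Integrating by parts gives
\begin{equation}\label{circ}
B(\psi,\zeta)+\int j\zeta\dd m=I\,\ell(\zeta)\quad\text{for all }\zeta\in H^1(X),\qquad V=-\ell(\psi)-RI.
\end{equation}
Here $R\geq0$ is the sum of the separator resistance, the contact resistance and $\sum_k|X_k|/(\sigma_k+\kappa_k)$. The reaction rate is
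\begin{equation}\label{kin}
j=J(\psi,s,c_e)+\omega,
\end{equation}
where $J=J_k$ is the kinetic law and $\omega(x,t)$ is a disturbance. Either $c_e$ is a known constant, as in \cite{Klein,KPR}, or
\begin{equation}\label{elec}
\varepsilon_e(x)\partial_tc_e=\Lambda\,\partial_x\big(D_e(x)\partial_xc_e\big)+(1-t_+)\,j\,m\quad\text{on }[0,L],
\end{equation}
with no-flux boundary conditions. The functions $\varepsilon_e,D_e$ lie between positive constants, and $\Lambda>0$ sets the speed of electrolyte diffusion.

Let $\V:=L^2(m;H^1(\nu))$, where $H^1(\nu)$ means $\R^N$ for shell particles. By a \emph{solution} we mean a weak solution with $c\in L^2_{\rm loc}(\R_{\geq0};\V)$ whose variables are bounded on bounded time intervals. Disturbances and measurements are also locally bounded. Since $\ell(1)=0$, \eqref{circ} gives $\int j\dd m=0$. The quantity of lithium $Q:=\iint c\dd\nu\dd m$ and the quantity of salt $\int\varepsilon_ec_e\dd x$ are therefore constant.

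The uncorrected SPMs of \cite{KPR} are the special case with constant $D$, $\beta_k=0$, and $m$ supported on $\{L_1,L_2\}$.

\subsection{Assumption on the kinetics}

\begin{ass}\label{A1}
In each electrode, $D:\R\to\R$ and $J:\R^3\to\R$ are Lipschitz. There are positive constants such that, almost everywhere,
\[
D_-\leq D\leq D_+,\qquad g_-\leq\partial_\psi J\leq g_+,\qquad a_-\leq\partial_sJ\leq a_+,\qquad|\partial_{c_e}J|\leq l_e.
\]
\hfill$\Box$
\end{ass}

Only the values of $D$ and $J$ along the true trajectory are imposed by the cell, so both may be modified elsewhere. For $D$, it suffices to clip the argument. For $J$, consider the Butler--Volmer law
\begin{equation}\label{BV}
J=2j_0(s,c_e)\sinh\frac{\eta}{2u_T},\qquad \eta:=\psi-\mu(c_e)-U(s),
\end{equation}
with $j_0>0$ and $U$ of class $C^1$, and $U'<0$.

\begin{lem}\label{Lext}
Let $\mathcal K$ and $\mathcal K_e\subset(0,\infty)$ be compact intervals, and let $\bar\eta>0$. If
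\begin{equation}\label{band}
2u_T|\partial_sj_0|\tanh\frac{\bar\eta}{2u_T}<j_0|U'|\quad\text{on }\mathcal K\times\mathcal K_e,
\end{equation}
then \eqref{BV} coincides on $\mathcal O:=\{s\in\mathcal K,\ c_e\in\mathcal K_e,\ |\eta|\leq\bar\eta\}$ with a law satisfying Assumption~\ref{A1}. \hfill$\Box$
\end{lem}

\textbf{Proof.} By \eqref{band}, $\partial_\psi J$ and $\partial_sJ$ lie in positive intervals $[g_-,g_+]$ and $[a_-,a_+]$ on $\mathcal O$. Two points of $\mathcal O$ with the same $c_e$ are joined in $\mathcal O$ by a path that is monotone in each coordinate. Indeed, if $\psi$ and $s$ do not vary in opposite directions, the segment works because $\eta$ is monotone along it. Otherwise, clip $\psi$ along the segment between the decreasing curves $\mu(c_e)+U(s)\pm\bar\eta$. In addition, changing $c_e$ at fixed $(s,\eta)$ changes $\psi$ and $J$ in a Lipschitz way.

Hence $J(p)-J(q)\leq\mathcal H(p-q)$ on $\mathcal O$, where $\mathcal H$ is the support function of $[g_-,g_+]\times[a_-,a_+]\times[-l_e,l_e]$ and $l_e$ is large enough. Since $\mathcal H$ is subadditive, McShane's extension $p\mapsto\min_{q\in\mathcal O}\{J(q)+\mathcal H(p-q)\}$ satisfies the same inequality on $\R^3$, and it equals $J$ on $\mathcal O$. \hfill$\blacksquare$

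Condition \eqref{band} always holds for small $\bar\eta$. It holds for every $\bar\eta$ when $j_0$ is constant, as in \cite{KPR}.

\section{State estimation at constant electrolyte concentration}

\subsection{Main result}

Let $I_m$ and $V_m$ be the measured current and voltage. The observer is a copy of \eqref{part}, \eqref{circ} and \eqref{kin}, without disturbance, driven by
\begin{equation}\label{obs}
\hat I=I_m+\gamma(\hat V-V_m).
\end{equation}
The measurement errors enter through $v:=(I-I_m)-\gamma(V-V_m)$. We require the gain $\gamma>0$ to satisfy
\begin{equation}\label{gain}
\gamma_R\,\beta_k(1-\beta_k)\,z_ke^{g_+z_k}<1\quad\text{for both }k,\qquad \gamma_R:=\frac{\gamma}{1+\gamma R}.
\end{equation}
This holds for all small gains. It holds for all gains when $\beta_\ngt=\beta_\pos=0$, and more generally when $R\geq e^{g_+z_k}|X_k|/(\sigma_k+\kappa_k)$ for both $k$.

\begin{thm}\label{T1}
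Suppose that $c_e$ is constant and that Assumption~\ref{A1} and \eqref{gain} hold. There exist $\rho,C>0$, depending only on $D_\pm$, $g_\pm$, $a_\pm$, $\gamma$, $R$, $z_k$, $\beta_k$ and $m(X_k)$, with the following property. For any solution of the cell model and any bounded initial estimate, the observer has a unique solution on $\R_{\geq0}$, and for all $t\geq0$,
\begin{equation}\label{main}
\|\tilde c(t)\|_1\leq|Q-\hat Q|+2e^{-\rho t}\|\tilde c(0)\|_1+C\int_0^te^{-\rho(t-\tau)}\big(|v|+\|\omega\|_1\big)\dd\tau,
\end{equation}
\begin{equation}\label{main2}
\int_t^{t+1}\big(\|\tilde s\|_1+\|\tilde j\|_1+\|\tilde\psi\|_\infty\big)\dd\tau\leq C\|\tilde c(t)\|_1+C\int_t^{t+1}\big(|v|+\|\omega\|_1\big)\dd\tau .
\end{equation}
When $v=0$ and $\omega=0$, the function $\|\tilde c(t)\|_1$ is nonincreasing. \hfill$\Box$
\end{thm}

The constants are the same for the PDE model and for all meshes, in both space variables.

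\begin{rem}
The first term of \eqref{main} is optimal, because $\|\tilde c\|_1\geq|Q-\hat Q|$ at all times. Moreover, $2\|\tilde c_+\|_1=\|\tilde c\|_1+Q-\hat Q$. Without disturbances, $\hat Q\geq Q$ thus implies $\|(c-\hat c)_+(t)\|_1\leq e^{-\rho t}\|\tilde c(0)\|_1$. An upper bound on the quantity of lithium yields, asymptotically, an upper bound on the whole concentration field. \hfill$\Box$
\end{rem}

We study the circuit in Section III.B and a single particle in Section III.C. These properties are combined in Section III.D.

\subsection{Properties of the circuit}

By Assumption~\ref{A1}, $\tilde j=g\tilde\psi+a\tilde s+\omega$, with measurable divided differences $g(x,t)\in[g_-,g_+]$ and $a(x,t)\in[a_-,a_+]$. Fix $t$ and let $A(y,\zeta):=B(y,\zeta)+\int gy\zeta\dd m$. This form is coercive on $H^1(X)$, which embeds in the continuous functions. For $f\in L^1(m)$, we can thus define $Kf:=gy$, where $y\in H^1(X)$ solves
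\begin{equation}\label{Kdef}
A(y,\zeta)+\gamma_R\,\ell(y)\ell(\zeta)=\int f\zeta\dd m\quad\text{for all }\zeta\in H^1(X).
\end{equation}
The operator $K$ is bounded from $L^1(m)$ to $L^\infty(m)$, uniformly in $t$.

\begin{lem}\label{Lcirc}
We have $\int Kf\dd m=\int f\dd m$. Under \eqref{gain}, there is $k_0>0$, depending only on $g_\pm,z_k,\beta_k,\gamma_R$, such that $Kf\geq k_0\int f\dd m$ on both electrodes whenever $f\geq0$. In particular, $\|Kf\|_1\leq\|f\|_1$ for all $f$. \hfill$\Box$
\end{lem}

\textbf{Proof.} The first claim is \eqref{Kdef} with $\zeta=1$. For each of the four endpoints $p$ of $X$, let $h_p$ minimize $A(h,h)$ among the functions equal to $1$ at $p$ and to $0$ at the other endpoints. Then $h_p\geq0$, and $h_p$ vanishes on the other electrode.

Consider an electrode with endpoints $p,q$, and rescale its coordinate to $\xi\in[0,z_k]$, with $\xi=0$ at $q$. In the interior, $h_p''=gh_pm$, so $h_p$ is convex and nondecreasing. Since $m$ has mass one, $h_p'(\xi)\leq h_p'(0^+)+g_+h_p(\xi)$. Gronwall's lemma and an integration by parts give
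\begin{equation}\label{trans}
A(h_p,h_q)=-h_p'(0^+)\leq-e^{-g_+z_k}/z_k.
\end{equation}
The same argument, started from a minimum point of the convex function $h_p+h_q$, gives $h_p+h_q\geq e^{-g_+z_k}$ on $X_k$.

Let $f\geq0$ have mass one. The function $y-\sum_py(p)h_p$ solves the Dirichlet problem for $A$ with source $f$, so it is nonnegative. Taking $\zeta=h_p$ in \eqref{Kdef} yields
\[
\sum_qM_{pq}\,y(q)=F_p:=\int fh_p\dd m\geq0,\qquad M_{pq}:=A(h_p,h_q)+\gamma_R\,\ell(h_p)\ell(h_q).
\]
The matrix $M$ is symmetric positive definite. Comparing $h_p$ with an affine function gives $M_{pp}\leq z_k^{-1}+g_++\gamma_R$. If $p\neq q$ belong to the same electrode, \eqref{gain} and \eqref{trans} give
\[
M_{pq}\leq\gamma_R\beta_k(1-\beta_k)-e^{-g_+z_k}/z_k<0.
\]
If they belong to different electrodes, then $M_{pq}=\gamma_R\ell(h_p)\ell(h_q)\leq0$, and one such entry is at most $-\gamma_R/4$.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence all $y(p)\geq0$, and $M_{pp}y(p)\geq F_p+|M_{pq}|y(q)$ for $q\neq p$. Some $F_p$ is at least $\frac14\min_ke^{-g_+z_k}$, which bounds the corresponding $y(p)$ from below. The three negative entries found above connect the four endpoints, so a positive lower bound follows at all of them. Finally, $y\geq e^{-g_+z_k}\min_py(p)$ on $X_k$, and $Kf\geq g_-y$. \hfill$\blacksquare$

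From \eqref{circ} and \eqref{obs}, we have $\tilde I=-\gamma_R\ell(\tilde\psi)+v/(1+\gamma R)$. Therefore
\[
A(\tilde\psi,\zeta)+\gamma_R\ell(\tilde\psi)\ell(\zeta)=-\int(a\tilde s+\omega)\zeta\dd m+\frac{v\,\ell(\zeta)}{1+\gamma R}.
\]
By linearity and coercivity, $\|\tilde\psi\|_\infty\leq C(\|\tilde s\|_1+\|\omega\|_1+|v|)$ and
\begin{equation}\label{jt}
\tilde j=a\tilde s-K(a\tilde s)+b,\qquad\int b\dd m=0,\qquad\|b\|_1\leq2\|\omega\|_1+C|v|.
\end{equation}
Let $\bar D:=\int_0^1D(\hat c+\tau\tilde c)\dd\tau\in[D_-,D_+]$, so that $P(c)-P(\hat c)=\bar D\tilde c$. The error solves the linear equation
\begin{equation}\label{err}
\ddt\int\tilde c\chi\dd\nu=-\E(\bar D\tilde c,\chi)-\big(a\tilde s-K(a\tilde s)+b\big)\chi(1).
\end{equation}
From now on, $\bar D$, $a$, $K$ and $b$ are regarded as given.

\subsection{Properties of the particles}

The next lemma is a form of Kato's inequality.

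\begin{lem}\label{Lkato}
For any two solutions of \eqref{part} and any Lipschitz $\chi\geq0$,
\begin{equation}\label{kato}
\ddt\int|\tilde c|\chi\dd\nu\leq-\E(\bar D|\tilde c|,\chi)-\tilde j\,\mathrm{sign}(\tilde s)\chi(1)
\end{equation}
in the sense of distributions. \hfill$\Box$
\end{lem}

\textbf{Proof.} For shell particles, set $w=\bar D\tilde c$ and use $\mathrm{sign}(w_i)(w_l-w_i)\leq|w_l|-|w_i|$. For PDE particles, test the difference of the equations with $\chi S_\epsilon(\tilde c)$, where $S_\epsilon(y)$ is $y/\epsilon$ clipped to $[-1,1]$. Besides terms converging to those of \eqref{kato}, one obtains
\[
-\int\chi S_\epsilon'(\tilde c)\big(\bar D|\partial_r\tilde c|^2+\tilde c\,\partial_r\bar D\,\partial_r\tilde c\big)\dd\nu.
\]
The first part is nonpositive. The second tends to zero by dominated convergence, because $|\tilde cS_\epsilon'(\tilde c)|\leq\mathbf 1_{\{0<|\tilde c|<\epsilon\}}$ and both derivatives are square integrable. \hfill$\blacksquare$

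We call $(\bar D,a)$ \emph{regular} if both are smooth in time and, for PDE particles, $\bar D$ is jointly smooth in time and on the closed unit ball, with gradient bounded uniformly in $x$. Define
\begin{equation}\label{const}
T:=\frac1{3D_-},\qquad\alpha:=\frac{a_+}{D_-},\qquad\varkappa:=\frac{e^{-\alpha D_+T}}{1+\alpha/6}.
\end{equation}
Consider one particle with an inflow $u(t)\geq0$:
\begin{equation}\label{one}
\ddt\int p\chi\dd\nu=-\E(\bar Dp,\chi)+\big(u-a\,p|_{r=1}\big)\chi(1),\qquad p|_{t=0}\geq0.
\end{equation}

\begin{lem}\label{Lmix}
For regular coefficients, the following holds.
\begin{enumerate}
\item[(i)] The solution is nonnegative, and $\int p(T)\dd\nu\geq\varkappa\big(\int p(0)\dd\nu+\int_0^Tu\dd t\big)$.
\item[(ii)] If $p,p'$ are solutions with $u=0$ and initial masses at least $m_0$, then $\int\min(p,p')(T)\dd\nu\geq\varkappa m_0/2$. \hfill$\Box$
\end{enumerate}
\end{lem}

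\textbf{Proof.} Nonnegativity follows from the maximum principle. Take $\chi=1+\alpha\theta\in[1,1+\alpha/6]$. By \eqref{theta},
\[
\ddt\int p\chi\dd\nu=-\alpha\int\bar Dp\dd\nu+\big((\alpha\bar D-a)p\big)\big|_{r=1}+u\geq-\alpha D_+\int p\chi\dd\nu+u,
\]
which gives (i).

For (ii), linearity and positivity reduce the claim to initial masses equal to one. With $u=0$, \eqref{one} is the forward equation of a Markov process on the radii, which can be killed only at $r=1$. It is the radial part of a reflected diffusion with generator $\bar D\nabla^2$ for PDE particles, and a birth--death chain for shell particles. From any starting point, it survives until time $T$ with probability at least $\varkappa$, by (i). Away from $r=1$, its generator maps $\theta$ to $-\bar D$. By Dynkin's formula, the expected time to reach $r=1$ is at most $1/(6D_-)=T/2$. The process thus reaches $r=1$ by time $T$ with probability at least $1/2$.

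Run two independent copies with initial densities $p(0)$ and $p'(0)$, and condition on their starting points. With probability at least $\varkappa/2$, the inner copy reaches the surface by time $T$ and the outer copy survives until $T$. The copies cannot cross without meeting, since their paths are either continuous or make nearest-neighbor jumps at distinct times. On this event, they therefore meet before the inner one can be killed. Let the inner copy follow the outer one after their first meeting. By the strong Markov property, its law is unchanged. The copies are then alive and equal at time $T$ with probability at least $\varkappa/2$, which proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T1}}

Existence and uniqueness are proved in Appendix A. We first prove \eqref{main} for regular coefficients.

\emph{Step 1: the evolution operator.} The bilinear form in \eqref{err}, integrated over $x$, is bounded on $\V$. It satisfies a G{\aa}rding inequality, by the bound on $\partial_r\bar D$ and the trace inequality $|w(1)|^2\leq C\|w\|_{L^2}\|w\|_{H^1}$. Lions' theorem \cite{DL} then gives a unique solution for any initial data in $L^2$ and any forcing in $L^2_{\rm loc}(\V')$. Let $\Phi(t,\tau)$ be the solution operator for $b=0$. Testing with the negative part of the solution, and using the positivity of $K$, shows that nonnegative data and inflows give nonnegative solutions. Testing with $1$ shows that $\Phi$ preserves mass. Hence $\Phi$ is nonexpansive in $L^1$.

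\emph{Step 2: every particle is reached.} Let $p(t)=\Phi(t,0)p_0$, where $p_0\geq0$ has mass one. Testing with $\theta$ and using \eqref{theta},
\[
\int_0^T\!\!\int(\bar Dp)|_{r=1}\dd m\dd t=\int_0^T\!\!\iint\bar Dp\dd\nu\dd m\dd t+\Big[\iint p\theta\dd\nu\dd m\Big]_0^T\geq D_-T-\frac16=\frac16 .
\]
The total outflow $F:=\int a\,p|_{r=1}\dd m$ thus satisfies $\int_0^TF\dd t\geq a_-/(6D_+)$. By Lemma~\ref{Lcirc}, $m$-almost every particle solves \eqref{one} with $u\geq k_0F$. By Lemma~\ref{Lmix}(i), its mass at time $T$ is at least
\[
m_0:=\frac{k_0\varkappa a_-}{6D_+}.
\]
Note that $m_0\leq1$, by conservation of mass.

\emph{Step 3: cancellation.} Let $p,p'$ be two such solutions. On $[T,2T]$, each dominates in every particle the solution of \eqref{one} with $u=0$ and the same value at time $T$. Lemma~\ref{Lmix}(ii) gives
\[
\iint\min(p,p')(2T)\dd\nu\dd m\geq\delta:=\varkappa m_0/2,
\]
so $\|(p-p')(2T)\|_1\leq2(1-\delta)$. We apply this to the normalized positive and negative parts of a function $f$ of zero mass, and iterate. The initial time plays no role and $\delta\leq1/2$, so
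\begin{equation}\label{decay}
\|\Phi(t,\tau)f\|_1\leq2e^{-\rho(t-\tau)}\|f\|_1,\qquad\rho:=\frac\delta{2T}=\frac{k_0\varkappa^2a_-D_-}{8D_+}.
\end{equation}

\emph{Step 4: superposition.} Split $\tilde c(0)$ into a function of constant sign with mass $Q-\hat Q$, and a function of zero mass with norm $\|\tilde c(0)\|_1-|Q-\hat Q|$. Step 1 and \eqref{decay} give the first two terms of \eqref{main}.

Next, partition $[0,t]$ into short intervals and split $b$ accordingly. At the end of its interval, each piece has produced a state of zero mass. By positivity and mass balance, the norm of this state is at most the integral of $\|b\|_1$ over the interval. Afterwards, \eqref{decay} applies. Refining the partition bounds the forced response by $2\int_0^te^{-\rho(t-\tau)}\|b\|_1\dd\tau$. With \eqref{jt}, this proves \eqref{main} for regular coefficients. The constants do not depend on their regularity, and Appendix B passes to the general case.

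\emph{Step 5: surface variables.} By \eqref{jt} and Lemma~\ref{Lcirc}, $-\int\tilde j\,\mathrm{sign}(\tilde s)\dd m\leq\|b\|_1$. We integrate \eqref{kato} over $x$, first with $\chi=1$ and then with $\chi=\frac16-\theta$. With $W:=\iint|\tilde c|(\frac16-\theta)\dd\nu\dd m\in[0,\frac16\|\tilde c\|_1]$, we obtain
\begin{equation}\label{trace}
\ddt\|\tilde c\|_1\leq\|b\|_1,\qquad\dot W+D_-\|\tilde s\|_1\leq D_+\|\tilde c\|_1+\tfrac16\|b\|_1.
\end{equation}
This gives the last assertion of the theorem and the bound on $\tilde s$ in \eqref{main2}. The bounds on $\tilde j$ and $\tilde\psi$ follow from Section III.B. \hfill$\blacksquare$

\subsection{Observers with discretized particles}

An implemented observer has shell particles, while its measurements come from a cell with PDE particles. The next result bounds its error by the open-loop error of the particle discretization, for any current profile.

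\begin{cor}
Under the conditions of Theorem~\ref{T1}, let $c$ be a solution with PDE particles and $\omega=0$. Let $c^h$ solve \eqref{part} with shell particles, the same rate $j$ and the same $Q$, and let $s^h$ be its surface value. The observer with these shell particles, exact measurements and $\hat Q=Q$ satisfies
\[
\|(c^h-\hat c)(t)\|_1\leq2e^{-\rho t}\|(c^h-\hat c)(0)\|_1+C\operatorname*{ess\,sup}_{\tau\leq t}\|(s-s^h)(\tau)\|_1,
\]
where $\rho$ and $C$ do not depend on the mesh. \hfill$\Box$
\end{cor}

\textbf{Proof.} The tuple $(c^h,\psi,j,I,V)$ solves the shell model with $\omega=J(\psi,s,c_e)-J(\psi,s^h,c_e)$. Since $|\omega|\leq a_+|s-s^h|$, \eqref{main} applies. \hfill$\blacksquare$

\section{State estimation with electrolyte dynamics}

The cell and the observer now both include \eqref{elec}, and $\omega=0$. We assume that the initial estimate contains the correct quantities of lithium and salt. It is otherwise an arbitrary bounded function.

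\subsection{Fast electrolyte diffusion}

\begin{thm}\label{T2}
Suppose that Assumption~\ref{A1} and \eqref{gain} hold, and let $E:=\|\tilde c\|_1+\|\tilde c_e\|_1$. There exist $\Lambda^\star,C>0$, independent of the current profile, the initial conditions and the particle mesh, such that for $\Lambda\geq\Lambda^\star$,
\[
E(t)\leq Ce^{-\rho t/2}E(0)+C\int_0^te^{-\rho(t-\tau)/2}|v(\tau)|\dd\tau .
\]
\hfill$\Box$
\end{thm}

\textbf{Proof.} Let $\lambda:=\rho/2$ and $[f](t):=\int_0^te^{-\lambda(t-\tau)}f(\tau)\dd\tau$. The analysis of Section III applies with $\omega$ replaced by $J(\psi,s,c_e)-J(\psi,s,\hat c_e)$, which is bounded by $l_e\|\tilde c_e\|_\infty$. From \eqref{main}, \eqref{jt} and the second inequality of \eqref{trace}, integrated against $e^{-\lambda(t-\tau)}$, we get
\begin{equation}\label{sg1}
\|\tilde c(t)\|_1+\big[\|\tilde j\|_1\big]\leq C_1\Big(e^{-\lambda t}E(0)+\big[|v|\big]+\big[\|\tilde c_e\|_\infty\big]\Big),
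\end{equation}
where $C_1$ does not depend on $\Lambda$.

We now use the standard one-dimensional heat kernel bounds, which follow from the Nash and Poincar\'e inequalities. There is $\lambda_e>0$ such that, when $\Lambda=1$, the response of \eqref{elec} to a measure of zero mass and unit total variation is at most $Ct^{-1/2}e^{-\lambda_et}$ in $L^\infty$ and $Ce^{-\lambda_et}$ in $L^1$. For general $\Lambda$, replace $t$ by $\Lambda t$. Both $\varepsilon_e\tilde c_e(0)$ and $\tilde jm$ have zero mass. If $\Lambda\lambda_e\geq2\lambda$, Duhamel's formula therefore gives
\begin{equation}\label{sg2}
\|\tilde c_e(t)\|_1+\Lambda\big[\|\tilde c_e\|_\infty\big]\leq C_2\Big(e^{-\lambda t}E(0)+\big[\|\tilde j\|_1\big]\Big),
\end{equation}
where $C_2$ does not depend on $\Lambda$. Take $\Lambda^\star:=\max(2\lambda/\lambda_e,\,2C_1C_2)$. Substituting \eqref{sg2} into \eqref{sg1} and absorbing the term in $\tilde j$ completes the proof. \hfill$\blacksquare$

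\subsection{Small overpotentials and gradients}

At low rates, no condition on $\Lambda$ or $\gamma$ is needed. Consider PDE particles and the law \eqref{BV}, with $U\in C^3$, on compact concentration ranges. Let $D$ be as in Assumption~\ref{A1}. We extend $-U$ and $\mu$ to $\R$ so that their first three derivatives are bounded and their slopes exceed a positive constant. We extend $j_0$ by clipping its arguments. The observer uses the law
\[
J=2j_0\sinh\frac{\eta^\flat}{2u_T}+g_0(\eta-\eta^\flat),
\]
where $g_0>0$ and $\eta^\flat$ is $\eta$ clipped to $[-u_T,u_T]$. It is well posed by Appendix A.

\begin{thm}\label{T3}
For any $\Lambda,\gamma>0$, there exist $\epsilon,\rho',C>0$ with the following property. If the true solution stays in the given ranges and satisfies $|\eta|,|\partial_rc|,|\partial_xc_e|\leq\epsilon$, and if $v=0$, then
\[
\|\tilde c(t)\|_2+\|\tilde c_e(t)\|_2\leq Ce^{-\rho't}\big(\|\tilde c(0)\|_2+\|\tilde c_e(0)\|_2\big),
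\]
whatever the size of the initial error. \hfill$\Box$
\end{thm}

\textbf{Proof.} Let $\epsilon\leq\min(1,u_T)$. Let $G'=-U$ and $G_e'=\mu$, and write $G(\hat c|c):=G(\hat c)-G(c)-G'(c)(\hat c-c)$. The function
\[
H:=\iint G(\hat c|c)\dd\nu\dd m+\frac1{1-t_+}\int\varepsilon_eG_e(\hat c_e|c_e)\dd x
\]
is comparable to $\|\tilde c\|_2^2+\|\tilde c_e\|_2^2$. The derivative of its first term is
\[
\langle\partial_t\tilde c,G'(c)-G'(\hat c)\rangle+\langle\partial_tc,\varrho\rangle,\qquad\varrho:=G'(\hat c)-G'(c)-G''(c)(\hat c-c).
\]
We have $|\varrho|\leq C\tilde c^2$, $|\partial_r\varrho|\leq C(|\tilde c||\partial_r\tilde c|+\tilde c^2)$ and $|j|\leq C\epsilon$. By \eqref{part}, the second pairing is at most $C\epsilon\|\tilde c\|_\V^2$. For the first, the radial derivatives of $P(c)-P(\hat c)$ and $G'(c)-G'(\hat c)$ equal $D(\hat c)\partial_r\tilde c$ and $G''(\hat c)\partial_r\tilde c$, up to $O(\epsilon|\tilde c|)$. The electrolyte term is treated in the same way. By \eqref{circ} and \eqref{obs}, the terms containing $\tilde j$ add up to
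\[
\int\tilde j(\tilde\psi-\tilde\eta)\dd m=-B(\tilde\psi,\tilde\psi)-\gamma_R\ell(\tilde\psi)^2-\int\tilde j\tilde\eta\dd m .
\]
Moreover, $\tilde j=g\tilde\eta+O(\epsilon)(|\tilde s|+|\tilde c_e|)$, with $g$ above a positive constant. Hence
\[
\dot H\leq-C^{-1}\mathcal D+C\epsilon\big(\mathcal D+\|\tilde c\|_2^2+\|\tilde c_e\|_2^2\big),\qquad
\mathcal D:=\|\partial_r\tilde c\|_2^2+\|\partial_x\tilde c_e\|_2^2+\|\tilde\eta\|_2^2+B(\tilde\psi,\tilde\psi)+\ell(\tilde\psi)^2 .
\]

It remains to show that $H\leq C\mathcal D$. The quantities of salt agree, so $\|\tilde c_e\|_\infty\leq C\sqrt{\mathcal D}$. The last two terms of $\mathcal D$ give one constant $\psi_0$, common to both electrodes, with $\|\tilde\psi-\psi_0\|_\infty\leq C\sqrt{\mathcal D}$. By the definition of $\eta$,
\[
\tilde s=-\psi_0/\bar u+O(\sqrt{\mathcal D})\quad\text{in }L^2(m),
\]
where the secant slope $\bar u(x)$ of $-U$ lies between positive constants. The trace and Poincar\'e inequalities give $\|\tilde c-\tilde s\|_2\leq C\sqrt{\mathcal D}$. Since $\tilde c$ has zero mass, integrating over $x$ gives $|\psi_0|\leq C\sqrt{\mathcal D}$, and then $\|\tilde c\|_2\leq C\sqrt{\mathcal D}$. For small $\epsilon$, we conclude that $\dot H\leq-2\rho'H$ with $\rho'>0$. \hfill$\blacksquare$

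\section{The exact condition on the kinetics}

We return to constant electrolyte concentration, without disturbances or noise. A \emph{material} is a triple $(U,j_0,D)$ of $C^1$ functions on an open interval $\mathcal C$, with $U'<0$, $j_0>0$ and $D>0$, together with the law \eqref{BV}. A \emph{cell made of two materials} is any model of Section II that uses them in its two electrodes. The measure $m$ and the resistances are arbitrary. The functions $D$ and $j_0$ may be multiplied by positive constants, which account for particle size and time unit. An \emph{operating trajectory} is a solution on $\R_{\geq0}$ with bounded overpotential whose concentrations stay in compact subsets of the intervals $\mathcal C_k$.

\begin{thm}\label{T4}
Fix two materials, and either PDE particles or shell particles on a given mesh. The following are equivalent.
\begin{enumerate}
\item[(i)] Both materials satisfy $2u_T|j_0'|\leq j_0|U'|$ on their interval.
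\item[(ii)] For every cell made of them, all compact concentration ranges and every overpotential bound, there is an observer \eqref{obs} that converges exponentially in $L^1$ to every trajectory within these bounds, from any bounded initial estimate with $\hat Q=Q$.
\item[(iii)] In every cell made of them, any two operating trajectories $c,c'$ with the same current, voltage and quantity of lithium satisfy $\|(c-c')(t)\|_1\to0$. \hfill$\Box$
\end{enumerate}
\end{thm}

Item (iii) is necessary for any convergent estimator that uses $(I,V,Q)$, whatever its structure.

\textbf{Proof.} Item (i) implies \eqref{band} for every $\bar\eta$. Lemma~\ref{Lext} and Theorem~\ref{T1}, with a small gain, then give (ii). Item (ii) implies (iii), because a single observer solution converges to both trajectories.

Suppose that (i) fails at a concentration $c^\star$, say in the negative electrode. The other case follows by exchanging the electrodes and reversing the current. We construct two trajectories that contradict (iii).

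\emph{Step 1: the cell.} Solving \eqref{BV} for the potential gives, up to an additive constant,
\[
\psi=\Psi(j,s):=U(s)+2u_T\operatorname{asinh}\frac j{2j_0(s)},\qquad
\partial_s\Psi=U'-2u_T\frac{j_0'}{j_0}\frac j{\sqrt{j^2+4j_0^2}} .
\]
There are thus $j^\star\neq0$ and a compact interval $\mathcal K$ around $c^\star$ on which $\partial_s\Psi(j^\star,\cdot)>0$. Note also that $\partial_j\Psi>0$, that $\partial_s\Psi(0,\cdot)<0$, and that $\partial_s\Psi$ is bounded on $\R\times\mathcal K$.

Let $m$ have an atom of mass $1/4$ at each end of $X_\ngt$, and one of mass $1/2$ in $X_\pos$. Take $\beta_\ngt=1/2$ and any $z:=z_\ngt>0$. By \eqref{circ}, the positive particle has rate $-2I$, and the two negative particles have rates $2I\pm y$, where
\[
\Psi(2I+y,s_1)-\Psi(2I-y,s_2)+\frac z4\,y=0.
\]
The left side is strictly increasing and onto in $y$, with positive derivative, so this defines a $C^1$ function $y=Y(I,s_1,s_2)$. Exchanging the two negative particles maps solutions to solutions and preserves $I$, $V$ and $Q$.

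\emph{Step 2: two maneuvers.} Write the mean concentrations of the negative particles as $\bar c\pm\xi$. Then $\dot{\bar c}=-2I$ and $\dot\xi=-Y(I,s_1,s_2)$. Consider first the reduced equation in which $s_{1,2}$ is replaced by $\bar c\pm\xi$. It has the solution $\xi=0$, with linearization
\begin{equation}\label{lin}
\dot\xi=\frac{\partial_s\Psi(2I,\bar c)}{\partial_j\Psi(2I,\bar c)+z/8}\,\xi.
\end{equation}
We use two maneuvers, each starting and ending at $\bar c=c^\star$.

A \emph{rest} applies $I=0$ for one time unit. Its multiplier in \eqref{lin} belongs to $(0,1)$.

A \emph{cycle} applies $2I=j^\star$ for a time $t_1$, and then $2I=-Mj^\star$ for a time $t_1/M$. Choose $t_1$ so small that $\bar c$ stays in the interior of $\mathcal K$ and the mean concentration of the positive particle stays inside $\mathcal C_\pos$. The first phase contributes a fixed positive amount to the logarithm of the multiplier. The second contributes at most $8t_1\sup|\partial_s\Psi|/(zM)$ in absolute value. Fix $M$ so large that the multiplier exceeds one.

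The maps $\Pi_0$ and $\Pi_1$ induced on $\xi$ by a rest and a cycle are $C^1$ near zero. There are thus $\Gamma>1$, $\vartheta>0$ and an arbitrarily small $\xi_0>0$ such that
\[
\xi/\Gamma\leq\Pi_0(\xi)\leq(1-\vartheta)\xi,\qquad(1+\vartheta)\xi\leq\Pi_1(\xi)\leq\Gamma\xi\qquad\text{for }0<\xi\leq2\Gamma\xi_0.
\]
Apply a cycle whenever $\xi\leq\xi_0$, and a rest otherwise. This rule maps $\Xi:=[\xi_0/(2\Gamma),2\Gamma\xi_0]$ into a compact subset of its interior. For small $\xi_0$, the values $\bar c\pm\xi$ remain in a compact subset of the interior of $\mathcal K$ throughout.

\emph{Step 3: diffusion in the particles.} Clip $s_1,s_2$ to $\mathcal K$ in $Y$, and clip the arguments of the diffusivities to compact ranges. The current takes only three values, so the rates are Lipschitz in $(s_1,s_2)$ and bounded by some $\bar j$ independent of $D$. Solutions exist by the argument of Appendix A.

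Start from uniform profiles with $\bar c=c^\star$ and $\xi=\xi_0$. In each particle, the internal flux $f:=3r^2\partial_rP(c)$ solves
\[
\partial_tf=r^2\partial_r\big(Dr^{-2}\partial_rf\big),\qquad f|_{t=0}=0,\qquad f|_{r=0}=0,\qquad f|_{r=1}=-j.
\]
The maximum principle gives $|f|\leq\bar j$, first for smooth data and then by approximation. The same principle applies to the fluxes between shells. Integrating this bound from the surface shows that, at all times,
\[
\Big|s-\int c\dd\nu\Big|\leq\frac{\bar j\max\theta}{D_-}\leq\frac{\bar j}{6D_-}.
\]
Now multiply the diffusivities by a large constant. By Gronwall's lemma, during each maneuver $\xi$ stays as close as desired to the solution of the reduced equation with the same starting value. The rule of Step 2 therefore keeps $\xi$ in $\Xi$ at the end of every maneuver. The surface concentrations stay in their compact ranges, and so do the whole profiles, by the maximum principle. The clipping is thus inactive, and the overpotentials are bounded.

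We have obtained an operating trajectory $c$. Its mirror image $c'$ has the same current, voltage and quantity of lithium. Yet $\|c-c'\|_1\geq\xi\geq\xi_0/(2\Gamma)$ at the end of every maneuver, which contradicts (iii). \hfill$\blacksquare$

\begin{rem}
For the usual law $j_0\propto\sqrt{s(1-s)}$, item (i) reads
\[
|U'(s)|\geq u_T\,\frac{|1-2s|}{s(1-s)}.
\]
A Nernstian potential satisfies it. At $298$~K and $s=0.7$, it requires a slope of about $49$~mV per unit stoichiometry, so a flatter plateau violates it even if $U$ is strictly decreasing. Theorem~\ref{T1} still applies to such a material as long as the true overpotential satisfies \eqref{band}. Theorem~\ref{T4} concerns the whole class of cells: it does not say that each cell made of such a material lacks an observer. \hfill$\Box$
\end{rem}

\section{Conclusion}

Correcting the input current by the voltage error gives a globally exponentially convergent observer for porous-electrode models with monotone kinetics, constant electrolyte concentration and a known quantity of lithium. Neither uniform reaction nor linear solid diffusion is needed. For Butler--Volmer materials, the kinetic condition is also necessary if all cells of the class are to be covered. Electrolyte dynamics can be included when electrolyte diffusion is fast, or when the true overpotentials and gradients are small.

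The rate \eqref{decay} and the thresholds of Section IV are conservative, and we have not evaluated the observer numerically. The case of high rates combined with slow electrolyte diffusion remains open.

\appendices
\section{Well-posedness of the observer}

Well-posedness of the DFN model is studied in \cite{Diaz}. For the observer, we only use the conditions on $D$, the Lipschitz continuity of $J$, and $\partial_\psi J\geq g_->0$. We omit the hats and construct $j$ as a fixed point on an interval $[0,t_0]$, with $t_0\leq1$.

For a given bounded $j$, \eqref{part} is an ordinary differential equation or a uniformly parabolic Neumann problem \cite{LSU}. It has a solution, which is unique by \eqref{kato}. For PDE particles, let $\chi:=r^n/(3n)$ with $n\geq2$. Then $3\chi'(1)=1$ and $0\leq\nabla^2\chi\leq(n+1)/3$. Apply \eqref{kato}, with the test functions $1$ and $\chi$, to two solutions with the same initial data. This gives
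\[
D_-\int_0^{t_0}|s-s'|\dd t\leq\epsilon_0\int_0^{t_0}|j-j'|\dd t,\qquad\epsilon_0:=\frac1{3n}+\frac{(n+1)D_+t_0}3.
\]
The functions $\pm\big(\|P(c(0))\|_\infty+(\chi+(n+1)D_+t/3)\sup|j|\big)$ are barriers for $P(c)$. Hence $|P(c)|\leq\|P(c(0))\|_\infty+\epsilon_0\sup|j|$. Taking $n$ of order $t_0^{-1/2}$ gives $\epsilon_0=O(\sqrt{t_0})$. On a fixed shell mesh, the analogous estimates hold with $\epsilon_0=O(t_0)$. The heat kernel bound of Section IV.A gives the corresponding estimates for $\|c_e\|_\infty$, with a factor $O(\sqrt{t_0})$.

Given $(s,c_e)$, equations \eqref{circ}, \eqref{kin} and \eqref{obs} reduce to
\[
B(\psi,\zeta)+\gamma_R\ell(\psi)\ell(\zeta)+\int J(\psi,s,c_e)\zeta\dd m=\frac{I_m-\gamma V_m}{1+\gamma R}\,\ell(\zeta).
\]
This equation is Lipschitz and strongly monotone on $H^1(X)$. It has a unique solution, which is a Lipschitz function of $(s,c_e)\in L^1(m)\times L^\infty$. For $t_0$ small and independent of the data, the map $j\mapsto J(\psi,s,c_e)$ is therefore a contraction in $L^1(m\otimes\mathrm dt)$. It also preserves every sufficiently large ball of $L^\infty$. Its fixed point is the solution on $[0,t_0]$, and iteration covers $\R_{\geq0}$.

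\section{Approximation by regular coefficients}

Fix $t_0>0$. Since $D$ is Lipschitz, $\bar D\in L^2(0,t_0;\V)$. Mollification gives regular pairs $(\bar D_n,a_n)$ with the same upper and lower bounds, such that $\bar D_n\to\bar D$ in $L^2(0,t_0;\V)$ and almost everywhere, and $a_n\to a$ almost everywhere. Let $\tilde c_n$ solve \eqref{err} with these coefficients and with $K$, $b$ and $\tilde c(0)$ unchanged. Let $\Phi_n$ be the corresponding evolution operator.

For $|\varphi|\leq1$, the adjoint solution $\varphi_n(t):=\Phi_n(t_0,t)^*\varphi$ satisfies $|\varphi_n|\leq1$, by Step 1 of Section III.D. For PDE particles, test the adjoint equation with $\varphi_n$. Its boundary term is at most $2a_+$ in absolute value, and
\[
\int\E(\bar D_n\varphi_n,\varphi_n)\dd m\geq D_-\|\partial_r\varphi_n\|_2^2-\|\partial_r\bar D_n\|_2\|\partial_r\varphi_n\|_2.
\]
Thus $\varphi_n$ is bounded in $L^2(0,t_0;\V)$, uniformly in $n$ and $\varphi$. For shell particles, this bound is immediate. By duality,
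\[
\langle(\tilde c-\tilde c_n)(t_0),\varphi\rangle=\int_0^{t_0}\!\!\int\Big(\E\big((\bar D_n-\bar D)\tilde c,\varphi_n\big)+\varphi_n|_{r=1}\,(1-K)\big((a_n-a)\tilde s\big)\Big)\dd m\dd t.
\]
Because $\tilde c$ is bounded, $(\bar D_n-\bar D)\tilde c\to0$ in $L^2(0,t_0;\V)$, and $(a_n-a)\tilde s\to0$ in $L^1$. The right side therefore tends to zero uniformly in $\varphi$. Hence $\tilde c_n(t_0)\to\tilde c(t_0)$ in $L^1$, and \eqref{main} passes to the limit.

\end{document}
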